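# Sparse Moments Are Easy to Estimate and Hard to Generate: Optimal Polynomial-Time Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of turning n observations of a vector in {±1}^p into a sampler with nearly the right second moments. If the covariance matrix has k non-zero off-diagonal entries, the elementary estimator of Yang, Lozano and Ravikumar recovers it with squared Frobenius error k/n, up to a logarithm. Its output, however, is only a matrix. A sampler with the same accuracy can be found in exponential time. We show that if one-way functions exist, the best error achievable in polynomial time is

$$\frac kn+\min\Big\{k,\ \frac{q^2}{n},\ \frac{q^4}{n^2}\Big\},\qquad q=\min\{p,k\},$$

up to a factor $p^{o(1)}$, for every k ≥ 2 and every polynomially bounded n. For k ≤ p the rate has four regimes, and it meets the estimation rate only at n ≈ k³. A simple reweighting of the data attains it. In spectral norm the gap in sample size is exponential. With boundedly many non-zeros per row, consistent estimation takes n ≫ log p observations, while consistent generation in polynomial time takes $p^{1-o(1)}$.

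## 1. Introduction

An estimated covariance matrix is often the input to a simulation. Correlated binary vectors with prescribed moments are used to simulate clustered outcomes (Emrich & Piedmonte, 1991) and neural spike trains (Macke et al., 2009). In high dimensions the sample covariance is too noisy for this purpose, and under sparsity it can be improved by thresholding (Bickel & Levina, 2008). Yang et al. (2014) extended thresholding to structured moments of general exponential families, including the Ising family. They observed that the regularized likelihood is non-convex in the moments, and replaced it by a convex "Elem-Moment" estimator with near-optimal error.

A likelihood fit specifies a distribution, whereas the elementary estimator specifies only its moments. For Gaussian data the distinction is harmless, since one can project onto the positive semidefinite cone and then sample. For binary data it raises a question:

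*"Can a polynomial-time procedure produce a sampler whose moments are as accurate as the elementary estimator?"*

When the moments are supplied as numbers, hardness is well known. Membership in the correlation polytope is NP-complete (Pitowsky, 1991). Recovering canonical parameters is hard (Bresler et al., 2014; Montanari, 2015), and so is constructing a matching sampler (Kurkin et al., 2026; Crognaletti et al., 2026). These hardness results do not apply once the observations are available, because resampling then reaches any inverse polynomial accuracy from polynomially many observations.

A second line of work uses digital signatures to show that efficient algorithms cannot produce new valid records. Dwork et al. (2009) introduced this argument for private synthetic data, and Ullman & Vadhan (2011) combined it with probabilistically checkable proofs (PCPs) to handle two-way marginals. De et al. (2015) used signatures for distribution learning. Risteski & Vuong (2026) constructed Ising models on which an efficient learner must either memorize or produce very unlikely outputs. In our problem memorization is allowed and is even consistent, so the issue is quantitative:

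*"What is the optimal polynomial-time error, as a function of the dimension, the sparsity and the sample size?"*

We determine this error up to $p^{o(1)}$. The upper bound projects the elementary estimator onto the convex hull of the observed features. The lower bound starts from the signature argument and adds two ingredients. The first is an encoding by random signs, under which any system of local constraints is enforced by an exactly sparse covariance matrix. The second is a quadratic certificate, which limits how much sampling noise can be removed by reweighting and editing the data. To our knowledge, neither the rate nor the existence of a computational gap was known for this problem.

## 2. Setup

Let $X_1,\dots,X_n$ be independent copies of $X\sim\mathbb P$. Let φ be a feature map into $\mathbb R^m$, with moment vector $\mu^*=\mathbb E\phi(X)$.

A **generator** is a randomized algorithm that reads the observations and outputs a circuit. The circuit maps uniform random bits to a point Y of the sample space. We write Q for the law of Y and $\mu_Q=\mathbb E_Q\phi(Y)$. Thus $\mu_Q$ is itself an estimator of $\mu^*$. The generator is **efficient** if it runs in time polynomial in n and the dimension.

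Throughout, c and C denote positive absolute constants, which may change from line to line.

### 2.1. Example: Sparse Covariance Matrices of Binary Data

Let X take values in $\{\pm1\}^p$ and have mean zero, and let $\phi(x)=xx^\top$. Write $\Sigma^*=\mathbb EXX^\top$ and $\Sigma_Q=\mathbb E_QYY^\top$. Let $\mathcal P(p,k)$ be the set of such laws for which $\Sigma^*$ has at most k non-zero off-diagonal entries. This is the setting of Corollary 1 of Yang et al. (2014), restricted to binary data. Let $\mathcal P_{\rm row}(p,d)$ be the set with at most d such entries in each row. We take $2\le k\le p^2$ and d ≥ 1.

The elementary estimator $\widehat\Sigma$ soft-thresholds the off-diagonal entries of $\frac1n\sum_tX_tX_t^\top$. We use the threshold

$$\lambda_n=\sqrt{2\log(2p^4n)/n}.$$

### 2.2. Generation without a Time Limit

Asking for a sampler has no statistical cost.

**Proposition 1.** *On $\mathcal P(p,k)$ and $\mathcal P_{\rm row}(p,d)$ respectively,*

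$$\mathbb E\|\widehat\Sigma-\Sigma^*\|_F^2\le\frac{Ck\log(pn)}n,\qquad \mathbb E\|\widehat\Sigma-\Sigma^*\|_{\rm op}\le Cd\sqrt{\frac{\log(pn)}n}.$$

*Each bound is also attained by $\Sigma_Q$ for a generator that has unrestricted running time and outputs a circuit of polynomial size.*

The generator replaces $\widehat\Sigma$ by a nearest point of the marginal polytope $\operatorname{conv}\{xx^\top:x\in\{\pm1\}^p\}$. If P = NP, this could be done to sufficient accuracy in polynomial time. Any gap must therefore rest on a complexity assumption.

## 3. The Hull Generator

We replace the marginal polytope by the convex hull of the data. Given any estimator $\widehat\mu$, solve

$$\underset{w\ge0,\ \sum_t w_t=1}{\text{minimize}}\ \Big\|\sum_{t=1}^nw_t\phi(X_t)-\widehat\mu\Big\|_2, \tag{1}$$

and let Q put mass $w_t$ on $X_t$. This is a convex quadratic program. Reweighting a random sample to match moments is a familiar device in numerical integration (Hayakawa et al., 2023).

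For sparse covariance matrices we add a screening step. The **sparse hull generator** works as follows.

1. Compute $\widehat\Sigma$ from the first $\lfloor n/2\rfloor$ observations. Let W be the set of rows in which it has a non-zero off-diagonal entry.
2. For each remaining observation, let $Q_t$ be the law that equals $\pm X_t$ on W, with one uniform global sign, and has independent uniform signs outside W. Let $Q_0$ be uniform on the cube.
3. Output the mixture Q of $Q_0$ and the $Q_t$ that minimizes $\|\Sigma_Q-\widehat\Sigma\|_F$.

Here and in Proposition 1, mixture weights are computed as dyadic rationals, accurately enough to move $\Sigma_Q$ by at most 1/n in Frobenius norm. This affects none of the bounds.

## 4. Error Bounds

We need one condition on the features.

**(C1)** $\|\phi(X)\|_2\le B$ almost surely.

**Theorem 1.** *Suppose (C1) holds and n ≥ 2. Let $D_n$ be the distance from $\mu^*$ to $\operatorname{conv}\{\phi(X_1),\dots,\phi(X_n)\}$. The solution of (1) satisfies $\|\mu_Q-\mu^*\|_2\le\|\widehat\mu-\mu^*\|_2+D_n$, and*

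$$\mathbb ED_n^2\le CB^2\min\Big\{\frac1n,\ \frac{m\log^2n}{n^2}\Big\}.$$

Thus every $\ell_2$ bound for an Elem-Moment estimator transfers to a generator, at an additive cost that does not depend on the structure. Hayakawa (2026) bounds $D_n$ at scale Bm/n. Matching our lower bound requires the scale $B\sqrt m/n$, so we include a proof.

### 4.1. Bounds for Sparse Covariance Matrices

**Corollary 1.** *For n ≥ 4, the sparse hull generator satisfies, on $\mathcal P(p,k)$,*

$$\mathbb E\|\Sigma_Q-\Sigma^*\|_F^2\le\frac{Ck\log(pn)}n+C\min\Big\{k,\ \frac{q^2}n,\ \frac{q^4\log^2n}{n^2}\Big\},\qquad q=\min\{p,k\}.$$

The generator is efficient and does not need to know k.

## 5. Matching Lower Bounds

The second term of Corollary 1 might seem to be the price of outputting only reweighted observations. Our main result shows that every efficient generator pays it, under the following standard assumption.

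**(C2)** There exist one-way functions secure against polynomial-size circuits.

**Theorem 2.** *Suppose (C2) holds. Fix an efficient generator and constants A, δ > 0. For all sufficiently large p, all $2\le k\le p^2$ and all $1\le n\le p^A$,*

$$\sup_{\mathbb P\in\mathcal P(p,k)}\mathbb E\|\Sigma_Q-\Sigma^*\|_F^2\ \ge\ p^{-\delta}\Big(\frac kn+\min\Big\{k,\ \frac{q^2}n,\ \frac{q^4}{n^2}\Big\}\Big).$$

*This holds even if the generator is given k.*

*Table 1. Optimal squared Frobenius error for k ≤ p, up to $p^{o(1)}$.*

| Sample size | Estimation, or unrestricted generation | Efficient generation | Attained by |
|---|---|---|---|
| n ≤ k | k/n | k | independent signs |
| k ≤ n ≤ k² | k/n | k²/n | resampling on W |
| k² ≤ n ≤ k³ | k/n | k⁴/n² | reweighting on W |
| n ≥ k³ | k/n | k/n | reweighting on W |

The case k ≥ p and p ≤ n ≤ p² is worth singling out. There the optimal efficient rate is p²/n, which the ordinary bootstrap attains with no structural assumption. In this range sparsity does not improve the exponent at all.

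**Remark.** Theorem 2 also holds for generators with outputs in $[-1,1]^p$. Independent unbiased rounding to ±1 preserves the off-diagonal second moments and makes the diagonal exact. The theorem is a worst-case statement over $\mathcal P(p,k)$, and we do not claim that the hard laws are Ising models.

## 6. Extension to the Spectral Norm

For fixed d, Proposition 1 gives spectral-norm consistency as soon as n ≫ log p. Efficient generators need exponentially more data.

**Theorem 3.** *Suppose (C2) holds. There are absolute constants $d_0$ and $\varepsilon_0>0$ with the following property. For every efficient generator and every δ ∈ (0,1), for all sufficiently large p and all $n\le p^{1-\delta}$,*

$$\sup_{\mathbb P\in\mathcal P_{\rm row}(p,d_0)}\mathbb E\|\Sigma_Q-\Sigma^*\|_{\rm op}\ge\varepsilon_0 .$$

The exponent is optimal, because the bootstrap is consistent on this class once n ≫ p log p (Vershynin, 2018, Theorem 5.6.1).

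## References

Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., and Vadhan, S. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Computing*, 36, 2006.

Bickel, P. J. and Levina, E. Covariance regularization by thresholding. *Annals of Statistics*, 36, 2008.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36, 1989.

Bresler, G., Gamarnik, D., and Shah, D. Hardness of parameter estimation in graphical models. In *NIPS*, 2014.

Crognaletti, G. et al. Train classically, deploy classically: spoofing quantum generative modeling? arXiv:2612.00529, 2026.

De, A., Diakonikolas, I., and Servedio, R. A. Learning from satisfying assignments. In *SODA*, 2015.

Dinur, I. The PCP theorem by gap amplification. *J. ACM*, 54, 2007.

Dwork, C., Naor, M., Reingold, O., Rothblum, G. N., and Vadhan, S. On the complexity of differentially private data release. In *STOC*, 2009.

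Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. In *FOCS*, 2015.

Emrich, L. J. and Piedmonte, M. R. A method for generating high-dimensional multivariate binary variates. *The American Statistician*, 45, 1991.

Goldreich, O. *Foundations of Cryptography, Volume II*. Cambridge University Press, 2004.

Hayakawa, S. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.

Hayakawa, S., Lyons, T., and Oberhauser, H. Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields*, 185, 2023.

Kurkin, A., Molteni, R., and Dunjko, V. Towards understanding quantum advantage in generative modeling. arXiv:2612.02404, 2026.

Langford, J. and Shawe-Taylor, J. PAC-Bayes & margins. In *NIPS*, 2002.

Macke, J. H., Berens, P., Ecker, A. S., Tolias, A. S., and Bethge, M. Generating spike trains with specified correlation coefficients. *Neural Computation*, 21, 2009.

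Montanari, A. Computational implications of reducing data to sufficient statistics. *Electronic J. Statistics*, 9, 2015.

Papadimitriou, C. H. and Yannakakis, M. Optimization, approximation, and complexity classes. *J. Computer and System Sciences*, 43, 1991.

Pitowsky, I. Correlation polytopes: their geometry and complexity. *Mathematical Programming*, 50, 1991.

Risteski, A. and Vuong, T.-D. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

Rompel, J. One-way functions are necessary and sufficient for secure signatures. In *STOC*, 1990.

Spielman, D. A. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Information Theory*, 42, 1996.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Ullman, J. and Vadhan, S. PCPs and the hardness of generating private synthetic data. In *TCC*, 2011.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

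Yang, E., Lozano, A. C., and Ravikumar, P. Elementary estimators for sparse covariance matrices and other structured moments. In *ICML*, 2014.

# Appendix

## A. Proof of Proposition 1

By Hoeffding's inequality, all sample second moments are within $\lambda_n$ of their means, except with probability $1/(p^2n)$. The exceptional event contributes O(1/n) to either risk.

Outside it, $\widehat\Sigma$ vanishes wherever $\Sigma^*$ does, and every entry has error at most $2\lambda_n$. The squared Frobenius error is then at most $4k\lambda_n^2$, and the spectral error is at most $2d\lambda_n$.

The marginal polytope contains $\Sigma^*$. Hence a point of it nearest to $\widehat\Sigma$, in either norm, has at most twice the error of $\widehat\Sigma$ in that norm. By Carathéodory's theorem, this point equals $\Sigma_Q$ for a law Q supported on at most $p^2$ vectors. ∎

## B. Proofs of Theorem 1 and Corollary 1

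### B.1. Proof of Theorem 1

The first claim holds because projection onto a convex set is non-expansive.

For the second, put $\psi=(\phi(X)-\mu^*)/(2B)$, so that $\mathbb E\psi=0$ and $\|\psi\|_2\le1$. Let P be the law of ψ, and let D be the distance from 0 to $\operatorname{conv}\{\psi_1,\dots,\psi_n\}$. The sample mean gives $\mathbb ED^2\le1/n$. This proves the claim when $n\le C'm\log n$, so assume the reverse inequality, with C′ a large constant.

Call a set *empty* if it contains no $\psi_i$. We use two events, each of probability at least $1-n^{-2}$.

**(a)** Every empty half-space has P-mass at most $Cm\log n/n\le1/2$.

This is the ε-net theorem for a class of VC dimension m+1 (Blumer et al., 1989).

**(b)** For every unit vector u with $\min_i\langle u,\psi_i\rangle\ge0$ and every $t\in[m^{-1/2},1]$,

$$P(\langle u,\psi\rangle\le-t)\le\frac{C\log n}{nt^2}.$$

We prove (b) by the Gaussian perturbation argument for margin bounds (Langford & Shawe-Taylor, 2002). It suffices to treat the powers of two $t\in[1/n,1]$, of which there are at most n. Put $s^2=t^2/(16\log n)$, $\pi=N(0,s^2I)$ and $H_g=\{x:\langle g,x\rangle<-t/2\}$. The variable

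$$Z_t=\int\mathbf 1\{H_g\text{ is empty}\}\,e^{nP(H_g)}\,d\pi(g)$$

has mean at most 1. So with probability at least $1-n^{-2}$, all the $Z_t$ are at most $n^3$.

On this event, take u as in (b), let $\beta=P(\langle u,\psi\rangle\le-t)$, and draw $g\sim N(u,s^2I)$. For $\|x\|_2\le1$, each tail of $\langle g-u,x\rangle$ beyond t/2 has probability at most $n^{-2}$. Thus $H_g$ is empty with probability at least 1−1/n. By Markov's inequality, $P(H_g)\ge\beta/2$ with probability at least $1-2n^{-2}$.

The set of g with both properties therefore has $N(u,s^2I)$-measure at least 1/2. The density of $N(u,s^2I)$ with respect to π has second moment $e^{1/s^2}$. By Cauchy–Schwarz, the set has π-measure at least $e^{-1/s^2}/4$. Hence $e^{n\beta/2-1/s^2}\le4n^3$, which gives (b).

Now suppose (a) and (b) hold and D > 0. There is a unit vector u with $\langle u,\psi_i\rangle\ge D$ for all i. By (a), $P(\langle u,\psi\rangle\ge D)\ge1/2$. Since ψ has mean zero,

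$$\frac D2\le\mathbb E\langle u,\psi\rangle_+=\int_0^1P(\langle u,\psi\rangle<-t)\,dt\le\frac{C\log n}n\int_0^1\min\{m,t^{-2}\}\,dt\le\frac{2C\sqrt m\log n}n.$$

As D ≤ 1, the failure of (a) or (b) adds at most $2n^{-2}$ to $\mathbb ED^2$. ∎

### B.2. Proof of Corollary 1

Condition on the first half of the sample, outside the exceptional event of Appendix A. Then |W| ≤ q.

Let $\mathcal H$ be the convex hull of the matrices $\Sigma_{Q_t}$ and $\Sigma_{Q_0}=I$. Let Σ′ agree with $\Sigma^*$ on W×W and with I elsewhere. Since $\widehat\Sigma$ also agrees with I outside W×W, we have $\|\Sigma'-\Sigma^*\|_F\le\|\widehat\Sigma-\Sigma^*\|_F$. Non-expansiveness gives

$$\|\Sigma_Q-\Sigma^*\|_F\le2\|\widehat\Sigma-\Sigma^*\|_F+\min_{H\in\mathcal H}\|H-\Sigma'\|_F.$$

The last term is at most $\sqrt k$, because $I\in\mathcal H$. It is also at most the distance $D_n$ of Theorem 1 for the second half of the sample, with $\phi(x)=x_Wx_W^\top$, $m\le q^2$ and B = q. Squaring and taking expectations finishes the proof. ∎

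## C. The Hard Distributions

Fix constants A ≥ 1 and η > 0. In Appendices C–E,

$$\kappa=\lceil p^\eta\rceil,\qquad p^\eta\le N\le p,\qquad n\le p^A,$$

and p is sufficiently large. A quantity is *negligible* if it is $O(p^{-b})$ for every b. Generators may now be probabilistic circuits whose size is bounded by a fixed polynomial in p.

### C.1. Standard Tools

**(T1) Signatures** (Rompel, 1990; Goldreich, 2004, Section 6.4). Under (C2) there is a stateless signature scheme with security parameter κ and deterministic verification that accepts all honest signatures. A polynomial-size circuit, given the public key and a signing oracle, has negligible probability of producing a valid signature for a message it did not query. Our messages have O(κ) bits, and we pad signatures to a fixed length polynomial in κ.

The negligible bound is uniform over all adversaries of a given polynomial size. Otherwise the best adversary for each κ would form a circuit family that breaks the scheme.

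**(T2) Expanders** (see Dinur, 2007, Section 2). There are constants $D_0$ and h > 0 such that, for every v, one can construct in polynomial time a graph on v vertices with degrees at most $D_0$, in which every set S with |S| ≤ v/2 has at least h|S| outgoing edges.

**(T3) PCPs of proximity** (Ben-Sasson et al., 2006; Dinur, 2007). For every β > 0 there are γ′ > 0 and a polynomial-time map from circuits to lists of constraints, each involving O(1) input or auxiliary bits, with two properties. Every accepted input extends, in polynomial time, to an assignment satisfying all constraints. If an assignment violates less than a γ′ fraction of the constraints, its input part differs from some accepted input in at most a β fraction of positions.

### C.2. A System of Equations

Let G be the expander on 2N vertices, and fix a key pair. An *equation* has the form

$$c_0+c_1u_1+c_2u_2+c_3u_3+c_4u_4=0,\qquad c_l\in\{0,\pm1,\pm2\}, \tag{2}$$

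where the $u_l$ are ±1 variables, not necessarily distinct. Read +1 as true. Then $u_1+u_2-2u_3-u_4=1$ says exactly that $u_3$ is the AND and $u_4$ the XOR of $u_1,u_2$. Together with the equations u = ±1, this expresses any circuit gate by gate.

**Lemma 1.** *There are an absolute constant γ ∈ (0,1] and an integer $C_0\ge1$, depending only on the signature scheme, for which the following holds with $J=\kappa^{C_0}$. From the public key one can efficiently construct a system of J equations for each edge e of G, with a distinguished variable $w_e$ for each edge, such that:*

**(S1)** *Given $\omega\in\{0,1\}^\kappa$, signs $(w_e)$, and valid signatures of all the messages $(\omega,e,w_e)$, one can efficiently compute a solution with these values of $w_e$.*

**(S2)** *From any assignment one can efficiently decode a string $\omega_j$ for each vertex and a string $\sigma_e$ for each edge. If fewer than γJ equations of e = {i,j} fail, then $\omega_i=\omega_j$ and $\sigma_e$ is a valid signature of $(\omega_i,e,w_e)$.*

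*Proof.* Pad the strings ω and σ to a common length. Encode them with a binary code of length L = poly(κ) that is efficiently decodable from βL errors, where β ∈ (0,1) is absolute (Spielman, 1996).

For each edge e, consider a circuit with four L-bit input blocks. It accepts if the blocks are Enc(ω), Enc(ω), Enc(σ) and (w,…,w), where σ is a valid signature of (ω,e,w). Apply (T3) with proximity β/4. The first two blocks are variables attached to the endpoints of e, shared by all edges at those vertices. The variables of the fourth block are all identified with $w_e$. All other variables belong to e alone.

Write each constraint as the same constant number of equations, using fresh variables. Repeat the resulting list as often as fits into J equations, and fill the remainder with equations whose coefficients are zero. These steps reduce γ′ by a constant factor, giving γ.

Property (S1) is the completeness in (T3). Under the hypothesis of (S2), each block is within distance βL of the corresponding block of one accepted input. The first three blocks therefore decode correctly. The fourth is constant, so it is exactly correct. ∎

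Writing the verification circuits gate by gate, with no code and no PCP, gives Lemma 1 with γ = 1/J. That weaker version suffices for Theorem 2.

### C.3. An Encoding with Sparse Covariance

Let α ≤ 1 be a power of two. Define a law $\nu_\alpha$ for $z=(U,V)\in\{\pm1\}^N\times\{\pm1\}^N$ as follows. The vector U is uniform. With probability α, V is uniform and independent of U, and otherwise V = U. We index the coordinates of z by the vertices of G.

A vector x in our sample space has two kinds of *base coordinates*:

- J blocks $y^1,\dots,y^J\in\{\pm1\}^{2N}$;
- a block $(x_{E,0},\dots,x_{E,4})$ for each equation E.

A *slot* is a pair of base coordinates, and its *value* is their product. If u is the l-th variable of E, then $(x_{E,0},x_{E,l})$ is a slot of u. In addition, for e = {i,j} and each a ≤ J, the pair $(y^a_i,y^a_j)$ is a slot of $w_e$.

Following Papadimitriou & Yannakakis (1991), we place an expander on the slots of each variable. Its edges are called *links*, and each link Λ gets one further coordinate $x_\Lambda$.

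To an equation E as in (2), and to a link Λ between slots $(b_1,b_2)$ and $(b_3,b_4)$, we associate the linear forms

$$\ell_E(x)=\sum_{l=0}^4c_l\,x_{E,l},\qquad \ell_\Lambda(x)=b_1+b_2+b_3-b_4-2x_\Lambda .$$

For signs, the sum $b_1+b_2+b_3-b_4$ equals ±2 if $b_1b_2=b_3b_4$, and lies in {0, ±4} otherwise. So some choice of $x_\Lambda\in\{\pm1\}$ makes $\ell_\Lambda$ vanish exactly when the two slots have the same value.

Define the positive semidefinite matrix K by $x^\top Kx=\sum_\ell\ell(x)^2$, summing over all these forms. On the cube, $x^\top Kx$ is at least the number of non-vanishing forms.

One observation is drawn in four steps.

1. Draw $z\sim\nu_\alpha$ and a uniform $\omega\in\{0,1\}^\kappa$. Set $w_e=z_iz_j$ for each e = {i,j}.
2. Sign every $(\omega,e,w_e)$, and compute a solution of the system by (S1).
3. With independent uniform signs $\zeta_a$ and $\xi_E$, set $y^a=\zeta_az$ and $(x_{E,0},\dots,x_{E,4})=\xi_E(1,u_1,\dots,u_4)$.
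4. Set each $x_\Lambda$ so that $\ell_\Lambda(x)=0$. This is possible because all slots of a variable carry its value.

There are O(NJ) coordinates. We append independent signs to make the dimension exactly $C_1NJ$, with $C_1$ absolute.

**Lemma 2.** *For every key pair this law lies in $\mathcal P_{\rm row}(C_1NJ,d_0)$, with $d_0$ absolute. Moreover,*

$$\langle K,\Sigma^*\rangle=0,\qquad\operatorname{tr}K\le CNJ,\qquad\|K\|_F\le C\sqrt{NJ}.$$

*Proof.* The independent signs in step 3 give each block mean zero and make distinct blocks uncorrelated. Within $y^a$, only corresponding coordinates of U and V can be correlated. So each base coordinate is correlated with at most four others.

Each link coordinate is a *linear* combination of at most four base coordinates, and each base coordinate occurs in O(1) links. The full vector therefore has mean zero and O(1) non-zero covariances in each row.

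All forms vanish on every observation, so $\langle K,\Sigma^*\rangle=0$. Each coordinate occurs in O(1) forms, and each form has bounded support and coefficients. So every row of K has O(1) non-zero entries, all bounded, which gives the last two claims. ∎

### C.4. Accurate Generators Stay Close to the Data

Draw a random key pair and n observations, with underlying vectors $z_1,\dots,z_n$. Run the generator and put $\Delta=\Sigma_Q-\Sigma^*$. Let dist(y) be the Hamming distance from y to $\{\pm z_1,\dots,\pm z_n\}$, and let

$$\bar d(x)=\frac1J\sum_{a=1}^J\operatorname{dist}(y^a).$$

**Lemma 3.** *With probability 1−o(1) over the keys, the observations and the generator's coins,*

$$\mathbb E_Q\,\bar d(Y)\le\frac{C}{\gamma J}\langle K,\Delta\rangle+\text{negligible}.$$

*Proof.* Given x, assign each variable the majority value of its slots, with a fixed rule for ties, and decode by (S2). Call an edge *good* if fewer than γJ of its equations fail. Say that x *forges* if, for some good edge e = {i,j}, the message $(\omega_i,e,w_e)$ was not signed while drawing the observations.

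An adversary can draw the observations using the signing oracle, run the generator, draw Y from Q, and decode it. By (T1), Y forges with negligible probability θ. By Markov's inequality, $Q(\text{forges})\le\sqrt\theta$ except with probability $\sqrt\theta$. Also, the n strings ω are distinct except with probability $n^22^{-\kappa}$. Assume both events.

Let x be a vector that does not forge, and put $v=x^\top Kx$. A link between slots of different values has a non-vanishing form. By expansion, at most v/h slots in total disagree with the majority value of their variable.

An equation holds under the majority assignment if its form vanishes and none of its slots disagrees. So at most (1+1/h)v equations fail. The number b of edges that are not good is therefore at most Cv/(γJ).

Let $b_a$ be the number of disagreeing slots inside $y^a$, so that $\sum_ab_a\le v/h$. For fixed a, delete from G the edges that are not good and the edges whose slot in $y^a$ disagrees. By expansion, the components with at most N vertices have total size at most $2(b+b_a)/h$. Either they cover G, or the remaining vertices form a single component.

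Consider the second case. Along the edges of that component the decoded strings $\omega_j$ agree, and every decoded message was signed. Their common value is thus the string ω of one observation t. On every edge of the component,

$$y^a_iy^a_j=w_e=z_{t,i}z_{t,j}.$$

Hence $y^a=\pm z_t$ on the component. In both cases, $\operatorname{dist}(y^a)\le2(b+b_a)/h$.

Averaging over a gives $\bar d(x)\le C\,x^\top Kx/(\gamma J)$. Finally, $\mathbb E_QY^\top KY=\langle K,\Delta\rangle$ by Lemma 2, and forging vectors contribute at most $2N\sqrt\theta$. ∎

## D. Proof of Theorem 2

### D.1. A Quadratic Certificate

We construct a quadratic form that is non-negative on every observation but has negative population mean. It correlates its argument with the sampling noise, as tracing attacks do (Dwork et al., 2015). Antisymmetry makes it vanish on all observations with U = V. This lets the argument continue when n exceeds the number of moments.

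**Lemma 4.** *Suppose $N\le\alpha n\le N^2/\log^3N$, and let $\tau=C\sqrt{\alpha nN}\log N$ with C large enough. With probability 1−o(1) there is a symmetric matrix T such that $\|T\|_{\rm op}\le\tau$,*

$$\mathbb E_{z\sim\nu_\alpha}z^\top Tz=-\frac{\alpha N^2}4,\qquad\text{and}\qquad y^\top Ty\ge-8\tau\operatorname{dist}(y)\ \text{ for all }y\in\{\pm1\}^{2N}.$$

*Proof.* Let $\mathcal I$ be the set of t for which $V_t$ was drawn independently of $U_t$. With probability 1−o(1), $|\mathcal I|\le2\alpha n$. Condition on such an $\mathcal I$, and define M and T by

$$M=\sum_{t\in\mathcal I}\big(U_tV_t^\top-V_tU_t^\top\big),\qquad z^\top Tz=U^\top MV-\frac N8\|U-V\|_2^2 .$$

For a fresh $z\sim\nu_\alpha$ we have $\mathbb EU^\top MV=(1-\alpha)\operatorname{tr}M=0$ and $\mathbb E\|U-V\|_2^2=2\alpha N$. This gives the stated mean.

The matrix $\sum_{\mathcal I}U_tV_t^\top$ is a block of $\sum_{\mathcal I}(z_tz_t^\top-I)$, where the $z_t$ are independent and uniform. The latter has norm at most $C(\sqrt{|\mathcal I|N}+N)$ with probability at least $1-2e^{-N}$ (Vershynin, 2018, Theorem 4.6.1). Since N ≤ αn, both $\|M\|_{\rm op}$ and $\|T\|_{\rm op}$ are then at most $C\sqrt{\alpha nN}$.

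Let $M_t$ be M with its t-th term removed, so that $M_t=M$ for $t\notin\mathcal I$. It is independent of $z_t$, and $\|M_t\|_{\rm op}\le\|M\|_{\rm op}+2N$. Apply Hoeffding's inequality and a union bound. Except with probability $CnNe^{-(\log N)^2/2}=o(1)$, for all t,

$$\|M_tU_t\|_\infty,\ \|M_tV_t\|_\infty\le\|M_t\|_{\rm op}\log N,$$

and for all $t\in\mathcal I$,

$$|U_t^\top M_tV_t|\le\|M_t\|_{\rm op}\sqrt N\log N,\qquad|\langle U_t,V_t\rangle|\le\sqrt N\log N.$$

Restoring the t-th term changes each coordinate of $M_tU_t$ and $M_tV_t$ by at most 2N. So $\|Tz_t\|_\infty\le\tau$ for all t.

For $t\in\mathcal I$, the upper bound on αn gives

$$U_t^\top MV_t=N^2-\langle U_t,V_t\rangle^2+U_t^\top M_tV_t\ge N^2-N\log^2N-CN\sqrt{\alpha n}\log N\ge\frac{N^2}2.$$

As $\|U_t-V_t\|_2^2\le4N$, it follows that $z_t^\top Tz_t\ge0$. For $t\notin\mathcal I$, antisymmetry gives $z_t^\top Tz_t=0$.

Finally, write $y=\pm z_t+g$ with $\|g\|_1=2\operatorname{dist}(y)$ and $\|g\|_2^2=4\operatorname{dist}(y)$. Then

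$$y^\top Ty\ge-2\tau\|g\|_1-\tau\|g\|_2^2=-8\tau\operatorname{dist}(y).\qquad∎$$

### D.2. The Bound for Sparse Rows

Put $f(r)=\min\{r,\ r^2/n,\ r^4/n^2\}$.

**Proposition 2.** *For every generator as in Appendix C, some law in $\mathcal P_{\rm row}(C_1NJ,d_0)$ satisfies*

$$\mathbb E\|\Sigma_Q-\Sigma^*\|_F^2\ge\frac{c\,f(N)}{J\log^5N}.$$

*Proof.* We may assume n ≥ N, since a generator can ignore extra observations and f(N) = N for n ≤ N. Let α ≤ 1 be the largest power of two with $\alpha n\le N^2/\log^3N$. Then αn ≥ N, so the conclusions of Lemmas 3 and 4 hold together with probability at least 1/2.

Let $\Delta^a$ be the principal block of Δ indexed by $y^a$. The corresponding block of $\Sigma^*$ is $\mathbb E_{\nu_\alpha}zz^\top$. By Lemma 4 and $\|T\|_F\le\sqrt{2N}\tau$,

$$\sqrt{2N}\,\tau\|\Delta\|_F\ge\frac1J\sum_a\langle T,\Delta^a\rangle\ge\frac{\alpha N^2}4-8\tau\,\mathbb E_Q\bar d(Y).$$

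By Lemmas 2 and 3 and γJ ≥ 1,

$$\mathbb E_Q\bar d(Y)\le C\sqrt{NJ}\,\|\Delta\|_F+\text{negligible}.$$

Both τ and 1/α are polynomially bounded, so the negligible term can be absorbed into $\alpha N^2/8$. Therefore

$$\|\Delta\|_F^2\ge\frac{c\,\alpha^2N^3}{\tau^2J}\ge\frac{c\,\alpha N^2}{nJ\log^2N}\ge\frac{c\,f(N)}{J\log^5N}.$$

This bounds the risk averaged over key pairs, and hence the risk for some key pair. ∎

### D.3. The Statistical Term

**Lemma 5.** *Every estimator has worst-case squared Frobenius risk at least $c\min\{k,n\}/n$ on $\mathcal P(p,k)$.*

*Proof.* Let $s=\max\{1,\lfloor\sqrt{\min\{k,n\}}/2\rfloor\}$ and $t=1/(4\sqrt n)$. For $\theta\in\{\pm1\}^{s\times s}$, consider the density

$$\prod_{j=1}^s\Big(1+t\,x_{s+j}\sum_{i=1}^s\theta_{ij}x_i\Big)$$

with respect to the uniform law. It is even, and its covariance has at most 2s(2s−1) ≤ k non-zero off-diagonal entries. Also $\Sigma^*_{i,s+j}=t\theta_{ij}$.

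Flipping one $\theta_{ij}$ changes one conditional mean by 2t, within [−1/4, 1/4]. The Kullback–Leibler divergence between the two n-sample laws is thus at most $5nt^2<1/3$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk at least $cs^2t^2$. ∎

### D.4. Choice of Parameters

We may assume δ < 1. Write $F=\min\{k,q^2/n,q^4/n^2\}$.

If $k\le p^{\delta/4}$, then $k/n+F\le2p^{\delta/2}/n$, and Lemma 5 proves the theorem. So assume $k>p^{\delta/4}$. If n ≥ k, Lemma 5 supplies the term k/n. If n < k, then k/n ≤ F, because $q^2\ge k$. It therefore suffices to prove a lower bound of $p^{-3\delta/4}F/8$.

Suppose r is an integer and s is a power of two such that

$$r\ge p^{\delta/4},\qquad rs\le p,\qquad rs^2\le k. \tag{3}$$

Set $\eta=\delta/(20C_0)$ and $N=\lfloor r/((d_0+1)C_1J)\rfloor$. Then $J=O(p^{\delta/20})$ and $p^\eta\le N\le p$.

Take a law in $\mathcal P_{\rm row}(C_1NJ,d_0)$, repeat each coordinate s times, and append independent signs up to dimension p. By (3), the result lies in $\mathcal P(p,k)$.

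A generator in dimension p now yields one in dimension $C_1NJ$. The new generator expands its observations in this way and runs the given one. It then chooses one copy of each coordinate, independently and uniformly, and restricts the output circuit to those copies. Diagonal errors are zero, and each entry joining copies of two different coordinates is retained with probability $s^{-2}$. So the original risk is at least $s^2$ times the new risk.

Since $f(N)\ge cf(r)/J^4$, Proposition 2 gives

$$\sup_{\mathcal P(p,k)}\mathbb E\|\Sigma_Q-\Sigma^*\|_F^2\ge\frac{c\,s^2f(r)}{J^5\log^5p}\ge p^{-\delta/2}s^2f(r).$$

It remains to choose r and s.

*Case k ≤ p or n ≥ p.* Take r = q and s = 1. If k ≤ p, then f(q) = F. If n ≥ p, then $q\ge q^2/n$, so f(q) ≥ F.

*Case n < p < k.* Take $r=\lceil\max\{n,\ p^2/k,\ p^{\delta/4}\}\rceil\le p$, and let s be the largest power of two not exceeding p/r. Then (3) holds and f(r) = r. Using $k\le p^2$,

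$$s^2f(r)\ge\frac{p^2}{4r}\ge\frac18\min\Big\{\frac{p^2}n,\ k,\ p^{2-\delta/4}\Big\}\ge\frac{p^{-\delta/4}F}8.$$

In both cases the required bound follows. ∎

## E. Proof of Theorem 3

Use the construction of Appendix C with α = 1, $\eta=\min\{\delta,1/2\}/(2C_0)$ and $N=\lfloor p/(C_1J)\rfloor$. For large p we have $N\ge p^\eta$ and N > 4n. Append independent signs up to dimension p, and discard the corresponding outputs of the generator. Discarding coordinates cannot increase the spectral error.

Let $\varepsilon=\|\Delta\|_{\rm op}$. Since K is positive semidefinite, Lemma 2 gives $\langle K,\Delta\rangle\le\varepsilon\operatorname{tr}K\le CNJ\varepsilon$. The constant γ is absolute. So Lemma 3 gives, with probability at least 1/2,

$$\mathbb E_Q\bar d(Y)\le C_2N\varepsilon+o(1),$$

where $C_2\ge1$ is absolute.

On this event, suppose $\varepsilon\le1/(4C_2)$. Then some block a satisfies $\mathbb E_Q\operatorname{dist}(y^a)\le N/2$. For every y we have $\max_t|\langle y,z_t\rangle|=2N-2\operatorname{dist}(y)$. The block of $\Sigma^*$ indexed by $y^a$ is the identity. Jensen's inequality now gives

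$$N^2\le\mathbb E_Q\sum_{t=1}^n\langle y^a,z_t\rangle^2=\sum_{t=1}^nz_t^\top(I+\Delta^a)z_t\le2nN(1+\varepsilon)\le4nN.$$

This contradicts N > 4n. Hence $\varepsilon>1/(4C_2)$ with probability at least 1/2, and for some key pair the expected spectral error is at least $\varepsilon_0=1/(8C_2)$. ∎
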